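# Sharp Limits to Characterizations of Multivariate Laws via Distance Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betken, Marjanovic and Proksch showed that equality of the within-sample and between-sample distance distributions forces two sufficiently regular densities on $\mathbb R^k$ to coincide, provided that the distance is volume-regular. We determine how far this proviso can be weakened. We first classify all pairs of laws whose three distance distributions agree under some metric inducing the Euclidean topology. Any two densities that differ almost everywhere form such a pair. We then consider distances whose balls of radius $t$ have Euclidean diameter $O(t)$ and volume at least of order $t^{k+\kappa}$. These distances all identify densities of Sobolev smoothness $\beta$ if and only if $\kappa\le2\beta$ and $\kappa<3$. In particular, any two distinct nondegenerate normal laws have identical distance distributions under a metric that is locally bounded between multiples of $|x-y|$ and $|x-y|^{k/(k+3)}$, and no larger exponent is possible. Below the threshold we find the optimal exponent in the inequality between the $L^2$-distance of the densities and the Kolmogorov discrepancy of the distance distributions.

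*Keywords:* interpoint distances, two-sample problem, volume-regularity, Hölder metrics, stability

## 1 Introduction

Many two-sample procedures see the data only through pairwise distances. Examples are the energy test [SR04], tests with radial kernels [GBR+12], and direct comparisons of distance distributions [MMV19], [BMP24]. Whether anything is lost in this reduction depends on the distance.

By a *distance function* we mean a symmetric Borel function $h:\mathbb R^k\times\mathbb R^k\to[0,\infty)$ that vanishes exactly on the diagonal. We write $B_t(x)=\{y:h(x,y)<t\}$ and denote the Lebesgue measure of this ball by $\Phi(x,t)$. Let $X_1,X_2,X_3\sim P$ and $Y_1,Y_2,Y_3\sim Q$ be independent. Maa, Pearl and Bartoszyński [MPB96] proved that
$$h(X_1,X_2)\overset{\mathcal D}{=}h(Y_1,Y_2)\overset{\mathcal D}{=}h(X_3,Y_3)\tag{1}$$
implies $P=Q$ for square-integrable densities and continuous, homogeneous, translation-invariant $h$. Betken, Marjanovic and Proksch replaced the invariance by a condition on volumes.

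**Theorem 1** (cf. Theorem 3 in [BMP25], where symmetry is not required). *Let $P,Q$ have densities $f,g$. Suppose there are a point $\xi$, a positive function $\delta$ and constants $c,C,\epsilon>0$ with the following properties.*

- **(A1)** *For almost every $x$ we have $\Phi(x,t)\to0$ as $t\to0$, and for all $0<t<\epsilon$ we have $0<\Phi(x,t)<\infty$ and $c\,\delta(x)\le\Phi(x,t)/\Phi(\xi,t)\le C\delta(x)$.*
- **(A2)** *For almost every $x$, the averages of $|f-f(x)|$ and $|g-g(x)|$ over $B_t(x)$ are at most $C$ for $t<\epsilon$ and tend to zero with $t$.*
- **(A3)** *The functions $f\delta$, $g\delta$, $f^2\delta$ and $g^2\delta$ are integrable.*

*Then (1) holds if and only if $f=g$.*

Condition (A1) is called volume-regularity. One may suspect that it is only a device of the proof, and that for densities as well behaved as two Gaussians any metric with the usual topology would do. We ask whether this is so and, if not, how much volume-regularity is needed.

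A computation on the line shows what can go wrong. Let $f(x)=(1+x)/2$ and $g(x)=(1-x)/2$ on $[-1,1]$. If $h(-x,-y)=h(x,y)$, then (1) says that $xy$ integrates to zero over every set $\{h<t\}\cap[-1,1]^2$. The strip $|x-y|<r$ contributes about $4r/3$. The hexagon $\max(|x|,|y|,|x+y|)<t$, which sits where the densities cross, contributes $-5t^4/12$. The two cancel for $r\approx5t^4/16$, and their unions turn out to be the sublevel sets of a metric (Example 1). Its balls have volume of order $t$ at the crossing and of order $t^4$ elsewhere.

We show that this phenomenon is general and that the volume ratio $t^{-3}$ is critical in every dimension. Theorem 2 classifies the pairs of Borel laws that satisfy (1) for some metric inducing the Euclidean topology. Theorem 3 gives the exact trade-off between the irregularity of ball volumes and the smoothness of the densities. Theorem 4 gives the optimal stability exponent below the threshold. The stability bounds of [BMP25] require bounded volume ratios.

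The closest earlier counterexample is due to Davies [Dav71]; see [vD26] for a recent account. He constructed a compact metric space with two distinct probability measures that agree on all balls and hence satisfy (1). There the space and the measures are built together, as they are in work on realizing a single distance distribution [ABC24], [TT26]. Here the two laws are prescribed. Our proof of Theorem 2 combines Urysohn's construction with a variant, for open sets, of the Lyapunov-type convexity arguments of [DWW51]. The exponent $3$ is related to the theorem of Bourdaud and Meyer [BM91] that $u\mapsto|u|$ is bounded on $H^\beta$ for $0<\beta<3/2$, and not beyond. For $1<\beta<3/2$, Musina and Nazarov [MN17] deduced that $u^+(x)u^-(y)|x-y|^{-k-2\beta}$ is integrable. Lemma 1 below is an estimate of this kind. It also controls points where $u$ nearly vanishes, which lets us work with the volumes of balls of arbitrary shape.

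Section 2 contains the results and their proofs, Section 3 contains examples, and Section 4 discusses limitations.

## 2 Characterization

Throughout, $|\cdot|$ is the maximum norm and $x=(x_1,x')\in\mathbb R\times\mathbb R^{k-1}$. We write $H^\beta$ for the $L^2$-Sobolev space on $\mathbb R^k$, normed so that $\|u\|_2\le\|u\|_{H^\beta}$. Positive constants $c,C$ may change from line to line.

**Definition 1** (Confusion and discrepancy). Let $F_{XX}(t)$, $F_{YY}(t)$ and $F_{XY}(t)$ be the probabilities that the three distances in (1) are less than $t$. As in [BMP25], put
$$\Delta_K=\sup_t|F_{XX}(t)-F_{XY}(t)|+\sup_t|F_{YY}(t)-F_{XY}(t)|.$$
We say that $h$ *confuses* $P$ and $Q$ if $P\ne Q$ and $\Delta_K=0$.

Let $\sigma=P-Q$ and $W=(W_1,W_2)=(\sigma\otimes\sigma,\ \sigma\otimes(P+Q))$. Since $h$ is symmetric,
$$W_1\{h<t\}=F_{XX}(t)+F_{YY}(t)-2F_{XY}(t),\qquad W_2\{h<t\}=F_{XX}(t)-F_{YY}(t).\tag{2}$$
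Thus (1) holds if and only if $W\{h<t\}=0$ for all $t>0$. We begin with the case in which nothing is assumed about volumes.

**Theorem 2.** *Let $P\ne Q$ be Borel probability measures on $\mathbb R^k$. They are confused by some metric inducing the Euclidean topology if and only if $\sigma$ has no atoms and the supports of $\sigma^+$ and $\sigma^-$ either intersect or are both unbounded.*

**Proof.** As $t\to0$, we have $W_1\{h<t\}\to\sum_x\sigma(\{x\})^2$, so atoms are excluded. If the supports are disjoint and one is compact, they have a positive $h$-distance $t$. Then $W_1\{h<t\}=(\sigma^+\otimes\sigma^++\sigma^-\otimes\sigma^-)\{h<t\}>0$. This proves necessity.

For sufficiency, identify $M=\mathbb R^k\cup\{\infty\}$ with a sphere. The supports of $\sigma^\pm$ in $M$ have a common point $x_0$. Let $\Omega$ be the compact space of unordered pairs of points of $M$, and let $\Omega_0$ be its diagonal. We embed $\Omega$ in a Euclidean space by $\{x,y\}\mapsto(x+y,(x-y)(x-y)^\top)$. We push $W$ and $m=|\sigma|\otimes(P+Q)$ forward to $\Omega$ and keep their names.

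The measure $m$ is atomless, $m(\Omega_0)=0$, and $W$ has a bounded density $w$ with respect to $m$. By Fubini's theorem, almost every linear functional $\pi$ satisfies $(m\otimes m)\{(\omega,\omega'):\pi(\omega)=\pi(\omega')\}=0$. Fix such a $\pi$. Its level sets are $m$-null. Call an open set $U\subset\Omega$ *balanced* if $W(U)=0$ and $m(\partial U)=0$.

*Step 1: inserting a balanced set.* Let $F$ be closed and nonempty with $W(F)=0$, let $V\supset F$ be open, and put $G=V\setminus F$. Suppose that

$(*)$ every linear functional $\ell$ with $\ell(w)\ge0$ a.e. on $G$ satisfies $\ell(w)=0$ a.e. on $G$.

We claim that there is a balanced $U$ with $F\subset U\subset\overline U\subset V$.

Let $\Lambda\subset\mathbb R^2$ be the span of the essential range of $w$ on $G$. If $\Lambda=\{0\}$, any thin neighborhood of $F$ with null boundary will do. Otherwise, $(*)$ shows that the convex cone generated by this range is $\Lambda$. Write the vectors of a basis of $\Lambda$, and their negatives, as nonnegative combinations of points $v_1,\dots,v_n$ of the range. This gives continuous functions $s_i$ on $\Lambda$ and a constant $A$ with
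$$\sum_i s_i(e)v_i=e,\qquad 0\le s_i(e)\le A|e|.$$

Put $\eta=1/(4nA)$. Choose disjoint compact sets $K_i\subset G$ of positive measure on which $|w-v_i|<\eta$. After intersecting them with sets $\{\pi\le c\}$, we may assume that they have a common measure $\tau>0$. Enlarge them to open sets $E_i$ with null boundaries and disjoint closures in $G$, such that $\int_{E_i}|w-v_i|\,dm\le2\eta\tau$. For $0\le s\le\tau$, let $E_i(s)$ be a set of the form $E_i\cap\{\pi<c\}$ with measure $s$.

On $\{e\in\Lambda:|e|\le\tau/A\}$, the map $\Gamma(e)=\sum_iW(E_i(s_i(e)))$ is continuous, takes values in $\Lambda$, and satisfies $|\Gamma(e)-e|\le\tau/(2A)$. Brouwer's theorem, applied to $e\mapsto e_0+e-\Gamma(e)$, shows that $\Gamma$ attains every $e_0\in\Lambda$ with $|e_0|\le\tau/(2A)$.

Now take a thin open neighborhood $U_0$ of $F$ with null boundary and with closure in $V\setminus\bigcup_i\overline{E_i}$. The vector $W(U_0)=W(U_0\setminus F)$ lies in $\Lambda$ and can be made arbitrarily small. Solve $\Gamma(e)=-W(U_0)$ and put $U=U_0\cup\bigcup_iE_i(s_i(e))$. This proves the claim.

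*Step 2: a continuous distance function.* Condition $(*)$ holds whenever $W(V)=0$, because then $W(G)=0$. It also holds for $F=\Omega_0$ and every open $V\supset\Omega_0$, as we now show.

Write $[B]$ for the set of pairs of points of $B$, and take a neighborhood $O$ of $x_0$ with $[O]\subset V$. Choose $B_\pm\subset O$ in the two Hahn sets of $\sigma$, with $\sigma(B_\pm)=\pm b$ for some $b>0$. Then $W([B_+\cup B_-])=0$. A functional $\ell$ as in $(*)$ therefore satisfies $\ell(w)=0$ a.e. on $[B_+\cup B_-]$. It annihilates the linearly independent vectors $W([B_\pm])=(b^2,\pm b\,(P+Q)(B_\pm))$, so $\ell=0$.

Starting from $U_1=\Omega$, Step 1 yields balanced neighborhoods $U_{2^{-j}}$ of $\Omega_0$ with closures in $U_{2^{-j+1}}\cap\{\operatorname{dist}(\cdot,\Omega_0)<1/j\}$. Repeated insertion then yields balanced sets $U_s$ for all dyadic $s\in(0,1]$, with $\overline{U_s}\subset U_{s'}$ for $s<s'$. As in Urysohn's lemma,
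$$h_0(x,y)=\inf\{s:\{x,y\}\in U_s\}$$
is continuous. It vanishes exactly on the diagonal, and $W\{h_0<t\}=W(\bigcup_{s<t}U_s)=0$ for all $t>0$.

*Step 3: the triangle inequality.* Put
$$\omega(b)=\sup\{|h_0(x,z)-h_0(x,y)|:x,y,z\in M,\ h_0(y,z)\le b\}.$$
Then $\omega\le1$, and by compactness $\omega(b)\to0$ as $b\to0$. Let $b_0=2$ and choose $0<b_{j+1}\le b_j/4$ with $b_{j+1}+\omega(b_{j+1})\le b_j$. Let $\psi(0)=0$ and $\psi(b_j)=2^{-j/2}$, and interpolate linearly. Then $\psi$ is concave and strictly increasing on $[0,2]$, and $\psi(b+\omega(b))\le2\psi(b)$ for $0\le b\le1$.

If $b=h_0(y,z)\le a=h_0(x,y)$, concavity gives
$$\psi(h_0(x,z))\le\psi(a+\omega(b))\le\psi(a)+\psi(b+\omega(b))-\psi(b)\le\psi(a)+\psi(b).$$
So $\psi\circ h_0$ is a metric with the same sublevel sets as $h_0$. Being continuous on the compact space $M$, it induces the topology of $M$. Its restriction to $\mathbb R^k$ is the required metric. ∎

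**Corollary 1.** *Any two densities that differ almost everywhere are confused by a metric inducing the Euclidean topology.*

**Proof.** The supports of $\sigma^\pm$ are nonempty closed sets covering the connected space $\mathbb R^k$, so they intersect. ∎

Some condition on $h$ is therefore needed, however smooth the densities are. The next definition measures by how much volume-regularity fails.

**Definition 2** (Volume defect). Let $\kappa\ge0$. A distance function belongs to $\mathcal D_\kappa$ if there are $c,L,t_0>0$ such that
$$B_t(x)\subset\{y:|y-x|<Lt\}\quad\text{and}\quad\Phi(x,t)\ge c\,t^{k+\kappa}\qquad(x\in\mathbb R^k,\ 0<t\le t_0).$$
A metric belongs to $\mathcal M_\kappa$ if, with $a=k/(k+\kappa)$,
$$c\min(|x-y|,1)\le h(x,y)\le C|x-y|^a,\tag{3}$$
where the upper bound is required only for $|x-y|\le1$.

Both classes increase with $\kappa$, and $\mathcal M_\kappa\subset\mathcal D_\kappa$. Balls of equal radius may differ in volume by a factor of order $t^{-\kappa}$. We prove our positive results for $\mathcal D_\kappa$ and construct our counterexamples in $\mathcal M_\kappa$.

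A product $u(x)u(x+z)$ can fall well below $u(x)^2$ only where $u$ is small compared with its increment. To quantify this, put
$$D_zu(x)=u(x+z)-u(x),\qquad E_z=\{|u|<2|D_zu|\},\qquad N_u(z)=\|D_zu\|_{L^2(E_z)}.$$

**Lemma 1.** *Let $u\in H^\beta$ be real-valued and nonzero.*

*(i) If $0\le\beta<3/2$, then $N_u(z)=o(|z|^\beta)$ as $z\to0$.*

*(ii) Let $\beta>0$ and $\beta\ne3/2$. With $\gamma=\min(2\beta,3)$ and $\lambda=(\|u\|_2/\|u\|_{H^\beta})^{1/\beta}$,*
$$N_u(z)^2\le C(k,\beta)\,(|z|/\lambda)^\gamma\,\|u\|_2^2 .$$

**Proof.** Fix $z\ne0$ and write $E=E_z$. For $x\in E$, let $n(x)$ be the least positive multiple of $8$ with $\tau(x):=x+n(x)z\in E$. Define a linear map $T:L^2(\mathbb R^k)\to L^2(E)$ by
$$Tv(x)=D_zv(x)-\frac{v(\tau(x))-v(x)}{n(x)}.$$
If there is no such multiple, put $n(x)=\infty$ and read the fraction as zero.

The map $\tau$ is injective and is a translation on each of countably many pieces. So the fraction has $L^2(E)$-norm at most $\frac14\|v\|_{L^2(E)}$. For $v=u$ this is at most $\frac12N_u(z)$, by the definition of $E$. Hence
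$$\|Tv\|\le3\|v\|_2,\qquad N_u(z)\le2\|Tu\|.\tag{4}$$

Let $v\in L^2$ be real with frequencies of norm at most $R$, and put $\phi(s)=v(x+sz)$. Then $Tv(x)$ is the difference of the averages $A$ and $B$ of $\phi'$ over $[0,1]$ and $[0,n(x)]$. If $n(x)=\infty$, we take $B=0$, which is the limit of $\phi'$ at infinity for almost every $x$. In both cases $A$ and $B$ lie in the closure of $\phi'([0,n(x)))$, so
$$|Tv(x)|^2\le2\,\big|A|A|-B|B|\big|\le4\int_0^{n(x)}|\phi'\phi''|\,ds.$$

For fixed $y$, the set $\{s\ge0:y-sz\in E,\ s<n(y-sz)\}$ meets each residue class modulo $8$ at most once. It therefore has measure at most $8$. Integrating over $x\in E$ and substituting $y=x+sz$, we obtain
$$\|Tv\|^2\le32\,\|(z\cdot\nabla)v\|_2\,\|(z\cdot\nabla)^2v\|_2\le C(R|z|)^3\|v\|_2^2.\tag{5}$$

Let $\beta<3/2$ and $v\in H^\beta$. Apply the first bound in (4) to the frequencies above $1/|z|$, and apply (5) to each dyadic frequency shell below $1/|z|$. This gives
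$$\|Tv\|\le C|z|^\beta\|v\|_{H^\beta}\Big(1+\sum_{j\ge0}2^{-j(3/2-\beta)}\Big).$$
Taking $v=u$ proves (ii) in this range. Splitting $u$ at a fixed frequency $R$, with high-frequency part $u_{>R}$, we also get
$$N_u(z)\le C(R|z|)^{3/2}\|u\|_2+C|z|^\beta\|u_{>R}\|_{H^\beta}.$$
Divide by $|z|^\beta$, let $z\to0$, and then let $R\to\infty$. This proves (i).

For $\beta>3/2$, split $u$ into the frequencies up to $1/\lambda$ and the dyadic shells above. The $j$-th shell has $L^2$-norm at most $C2^{-j\beta}\|u\|_2$. By (5),
$$\|Tu\|\le C(|z|/\lambda)^{3/2}\|u\|_2\sum_{j\ge0}2^{-j(\beta-3/2)},$$
which completes the proof of (ii). ∎

The second lemma turns a crossing of the densities into a confusing metric.

**Lemma 2.** *Let $p>-1/2$ and $\kappa=2p+1$. Put $p_1=p$, $p_2=\min(p,0)$, $\zeta_1(s)=\operatorname{sgn}(s)|s|^{p_1}$ and $\zeta_2(s)=|s|^{p_2}$. Let $f,g\in L^2$ be densities such that $w_1=f-g$ and $w_2=f+g$ satisfy*
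$$w_j(x)=\zeta_j(x_1)\,q_j(x)$$
*near the origin, with $q_j$ continuous and positive. If $p\le0$, assume also that $\|f\|_2=\|g\|_2$. Then some $h\in\mathcal M_\kappa$ confuses $f$ and $g$. If $g$ is the mirror image of $f$ in $\{x_1=0\}$, then $h$ can be taken invariant under this reflection.*

**Proof.** Put $a=k/(k+\kappa)<1$ and $n_j=k+1+p_1+p_j$, so that $0<n_2\le n_1=k+\kappa$. Choose $b>0$ such that the representation of $w_j$ holds for $|x|\le2b$.

*Step 1: candidate sublevel sets.* Let $r=\epsilon t^{1/a}$, where $\epsilon>0$ is fixed below. For small $t$ and $t/2<s_\pm<t$, define
$$
\begin{aligned}
K&=(-t,t)^2\setminus\big([s_+,t)^2\cup(-t,-s_-]^2\big),\\
\Pi&=\{(x',y'):|x'|<b+t,\ |y'|<b+t,\ |x'-y'|<t\},\\
V&=\{(x,y):(x_1,y_1)\in K,\ (x',y')\in\Pi\},\\
S&=\{(x,y):|x-y|<r\}.
\end{aligned}
$$
For $k=1$ the primed variables, and the integrals over them, are omitted. We will choose $s_\pm$ so that $W(S\cup V)=0$.

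In a relation involving $W_j$, let $\approx$ mean that the difference is locally Lipschitz in $(t,s_+,s_-)$, is $o(t^{n_j})$, and has gradient $o(t^{n_j-1})$, uniformly as $t\to0$. All terms below tend to zero with $t$, so it suffices to check the gradient. With $\alpha_j=2^{k-1}\int_{|x'|\le b}(q_1q_j)(0,x')\,dx'>0$, we claim that
$$W_j(V)\approx\alpha_jt^{k-1}\iint_K\zeta_1(x_1)\zeta_j(y_1)\,dx_1dy_1,\tag{6}$$
$$W_1(S)\approx(2\epsilon)^k\|w_1\|_2^2\,t^{n_1},\qquad W_2(S)\approx0,\qquad W_j(S\cap V)\approx0.\tag{7}$$

For (6), let $A_j(x_1,y_1,t)=\iint_\Pi q_1(x)q_j(y)\,dx'dy'$. Uniformly for $|x_1|,|y_1|\le t$, continuity gives
$$A_j=(\alpha_j+o(1))\,t^{k-1},\qquad\partial_tA_j=((k-1)\alpha_j+o(1))\,t^{k-2}.$$
In the derivative, the main term comes from the $2(k-1)$ faces $x_i-y_i=\pm t$ of $\Pi$. The other faces contribute $O(t^{k-1})$.

The error in (6) is $\iint_K\zeta_1\zeta_j\,(A_j-\alpha_jt^{k-1})$. The integral of $|\zeta_1(x_1)\zeta_j(y_1)|$ is $O(t^{p_1+p_j+2})$ over $K$ and $O(t^{p_1+p_j+1})$ over the edges of $K$. Hence the gradient of the error is $o(t^{k+p_1+p_j})=o(t^{n_j-1})$.

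Next, $W_j(S)=\int_{|z|<r}c_j(z)\,dz$, where $c_j(z)=\int w_1(x)w_j(x+z)\,dx$ is continuous because $w_1,w_j\in L^2$. Therefore
$$\partial_tW_j(S)=(c_j(0)+o(1))\,(2\epsilon)^kn_1t^{n_1-1}.$$
We have $c_1(0)=\|w_1\|_2^2$. If $p>0$, then $n_2<n_1$. If $p\le0$, then $c_2(0)=\|f\|_2^2-\|g\|_2^2=0$. This proves the first two relations in (7).

Finally, write
$$W_j(S\cap V)=\int_{|z|<r}O_j(z)\,dz,\qquad O_j(z)=\int_{V_z}w_1(x)w_j(x+z)\,dx,$$
where $V_z=\{x:(x,x+z)\in V\}$. Since $V_z\subset\{|x_1|<t\}$, the Cauchy–Schwarz inequality gives $O_j=o(1)$ uniformly in $z$.

For small $t$ we have $r<t/4$, and $V_z$ is a box whose faces move at bounded speed with the parameters. On the two faces orthogonal to the first axis, $|x_1|$ and $|x_1+z_1|$ lie in $[t/2,t]$, so the integrand is $O(t^{p_1+p_j})$. Its integral over each remaining face is $O(t^{p_1+p_j+1})$, again by Cauchy–Schwarz. The gradient of $W_j(S\cap V)$ is thus $o(t^{n_1-1})+O(r^kt^{p_1+p_j})$. This is $o(t^{n_j-1})$ because $r=o(t)$.

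*Step 2: exact cancellation.* Write $s_\pm=t\xi_\pm$ and $\mu_j(\xi)=\int_\xi^1s^{p_j}\,ds$, and put $\Psi_j(t,\xi)=W_j(S\cup V)/(\alpha_jt^{n_j})$. Since $\zeta_1$ is odd, only the two removed corners contribute to the right side of (6). Hence $\Psi=\Psi^0+R$, where
$$
\begin{aligned}
\Psi_1^0(\xi)&=(2\epsilon)^k\|w_1\|_2^2/\alpha_1-\mu_1(\xi_+)^2-\mu_1(\xi_-)^2,\\
\Psi_2^0(\xi)&=(\mu_1\mu_2)(\xi_-)-(\mu_1\mu_2)(\xi_+),
\end{aligned}
$$
and $R$, $\nabla_\xi R$ and $t\,\partial_tR$ tend to zero uniformly with $t$.

Choose $\epsilon$ so that $\Psi^0$ vanishes at $\xi^*=(3/4,3/4)$. Its Jacobian $J$ at this point has rows $(A,A)$ and $(B,-B)$ with $A,B>0$, so it is invertible. For all small $t$, the map $\xi\mapsto\xi-J^{-1}\Psi(t,\xi)$ is then a $\frac12$-contraction of a fixed small square centered at $\xi^*$ into itself. Its unique fixed point $\xi(t)$ tends to $\xi^*$. Comparing the fixed-point equations at nearby values of $t$ shows that $\xi(t)$ is locally Lipschitz and that $t\xi'(t)\to0$.

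So there is $t_0\in(0,1]$ such that, on $(0,t_0]$, the functions $s_\pm(t)=t\xi_\pm(t)$ satisfy $\frac12\le s_\pm'\le1$ and $W(S\cup V)=0$. In the mirror-symmetric case, exchanging $\xi_+$ and $\xi_-$ preserves the zeros of $\Psi$. Uniqueness then gives $s_+=s_-$.

*Step 3: the metric.* Decrease $t_0$ so that $2\epsilon t_0^{1/a-1}\le1$. Continue $s_\pm$ beyond $t_0$ with slope one. Let $\phi_\pm$ be their inverses, extended by zero on $(-\infty,0]$. These functions are $2$-Lipschitz. Let $\varrho(x)$ be the distance from $x$ to $Z=\{0\}\times[-b,b]^{k-1}$, and put
$$H(x,y)=\max\big\{|x'-y'|,\ \varrho(x),\ \varrho(y),\ \phi_+(\min(x_1,y_1)),\ \phi_-(\min(-x_1,-y_1))\big\}.$$
Then $\{H<t\}=V$ for $t\le t_0$. Moreover, $H$ is symmetric, is $2$-Lipschitz in each variable, and satisfies $H(x,y)\ge|x-y|/2$. Since $\phi_\pm(s)\le2\max(s,0)$,
$$H(x,z)\le\max\{|x'-z'|,\ \varrho(x)+\varrho(z)\}\le H(x,y)+H(y,z).$$

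We claim that for every metric $d$,
$$d(x,y)\ge\min(2|x-y|,t_0)\ \text{ for all }x,y\quad\Longrightarrow\quad h=\min(d,H,t_0)\text{ is a metric}.\tag{8}$$
Up to symmetry, the only case of the triangle inequality left to check is $h(x,y)=H(x,y)$ with $h(y,z)=d(y,z)<t_0$. In that case $H(x,z)\le H(x,y)+2|y-z|\le H(x,y)+d(y,z)$, which proves (8).

By the choice of $t_0$, (8) applies to $d(x,y)=(|x-y|/\epsilon)^a$. The resulting metric satisfies $\min(|x-y|/2,t_0)\le h\le d$, so $h\in\mathcal M_\kappa$. For $t\le t_0$ we have $\{h<t\}=S\cup V$. For $t>t_0$ the set $\{h<t\}$ is the whole space, which has $W$-measure zero because $\sigma(\mathbb R^k)=0$. ∎

We can now state the main result.

**Theorem 3.** *Let $k\ge1$ and $\beta,\kappa\ge0$.*

*(a) If $\kappa\le2\beta$ and $\kappa<3$, then no $h\in\mathcal D_\kappa$ confuses two densities with $f-g\in H^\beta$.*

*(b) In all other cases, some $h\in\mathcal M_\kappa$ confuses two compactly supported densities in $H^\beta$.*

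*(c) Let $f,g\in L^2$ be densities that are $C^1$ near a point $x_0$, with $f(x_0)=g(x_0)$ and $\nabla f(x_0)\ne\nabla g(x_0)$. Then some $h\in\mathcal M_3$ confuses $f$ and $g$.*

**Proof.** (a) Let $u=f-g$. Outside $E_z$ we have $2u(x)u(x+z)\ge u(x)^2$. At every point we have $2u(x)u(x+z)\ge u(x)^2-|D_zu(x)|^2$. Integrating over $\{h<t\}$ with $y=x+z$, we obtain for $t\le t_0$
$$2\Delta_K\ge2W_1\{h<t\}\ge c\,t^{k+\kappa}\|u\|_2^2-\int_{|z|<Lt}N_u(z)^2\,dz.\tag{9}$$
Since $u\in H^{\kappa/2}$ and $\kappa/2<3/2$, Lemma 1(i) shows that the last integral is $o(t^{k+\kappa})$. So $\Delta_K=0$ forces $u=0$.

(b) Let $I=[-1,1]^k$. Let $\chi\ge0$ be a product of smooth even functions of the coordinates, supported in $I$, with $\chi(0)>0$. In the notation of Lemma 2, put
$$f=c\,\chi(x)\big(\zeta_2(x_1)+\zeta_1(x_1)\big),\qquad g=c\,\chi(x)\big(\zeta_2(x_1)-\zeta_1(x_1)\big),\tag{10}$$
where $c$ is the normalizing constant. These are mirror-image densities to which Lemma 2 applies.

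If $\kappa\ge3$, take $p=1$, for which $f$ and $g$ are smooth. If $2\beta<\kappa<3$, take $p=(\kappa-1)/2$. The Fourier transforms of $f$ and $g$ then decay with exponent $p+1$ in the first variable and rapidly in the others. Hence $f,g\in H^\beta$, because $\beta<p+1/2$.

(c) We have $f(x_0)>0$, since otherwise $x_0$ would minimize both densities and both gradients would vanish. After an affine change of variables, $x_0=0$ and $u=f-g$ satisfies $\nabla u(0)=ce_1$ with $c>0$. Let $\chi$ be a smooth cutoff equal to one near the origin, and put
$$\Theta(x)=x+\chi(x/\rho)\big(u(x)/c-x_1\big)e_1.$$
As $\rho\to0$, the derivative $D\Theta$ converges uniformly to the identity. For small $\rho$, the map $\Theta$ is therefore a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb R^k$, and its first coordinate equals $u/c$ near the origin. The densities of $\Theta(X_1)$ and $\Theta(Y_1)$ satisfy the hypotheses of Lemma 2 with $p=1$. If $h$ is the resulting metric, then $h(\Theta(x),\Theta(y))$ belongs to $\mathcal M_3$ and confuses $f$ and $g$. ∎

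**Remark 1.** For the metric of Lemma 2, $\Phi(x,t)=(2\epsilon)^kt^{k+\kappa}$ whenever $t<\min(\varrho(x),t_0)$. Thus, for $x$ and $\xi$ outside the null set $Z$, the ratio $\Phi(x,t)/\Phi(\xi,t)$ equals one for all sufficiently small $t$. The smooth densities (10) with $p=1$ also satisfy (A2), and (A3) with $\delta=1$. Theorem 1 therefore becomes false if the range of radii in (A1) is allowed to depend on $x$.

We turn to the quantitative question. Below the threshold, a volume defect has the same effect on stability as an increase in dimension.

**Theorem 4.** *Let $\beta>0$, $\beta\ne3/2$, $\gamma=\min(2\beta,3)$ and $0\le\kappa<\gamma$. Put*
$$k_*=\frac{\gamma\,(k+\kappa)}{\gamma-\kappa},\qquad\theta=\frac{2\beta}{2\beta+k_*}.$$
*For every $h\in\mathcal D_\kappa$ and $M>0$ there is a constant $C$ such that*
$$\|f-g\|_2^2\le C\,\Delta_K^{\theta}\qquad\text{whenever }\|f-g\|_{H^\beta}\le M.\tag{11}$$
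*The exponent is optimal. For every $\theta'>\theta$ there are a metric in $\mathcal M_\kappa$ and densities $f_n\ne g_n$, bounded in $H^\beta$, along which $\Delta_K^{\theta'}/\|f_n-g_n\|_2^2\to0$.*

**Proof.** Let $u=f-g\ne0$, and let $\lambda\le1$ be as in Lemma 1(ii). By (9),
$$2\Delta_K\ge\|u\|_2^2\,t^{k+\kappa}\big(c-Ct^{\gamma-\kappa}\lambda^{-\gamma}\big)\qquad(t\le t_0).$$
Take $t=\eta\lambda^{\gamma/(\gamma-\kappa)}$ with a small constant $\eta$. Then $\Delta_K\ge c\|u\|_2^2\lambda^{k_*}$. Since $\lambda\ge(\|u\|_2/M)^{1/\beta}$, this proves (11).

For optimality, take $\kappa_0=3$ if $\gamma=3$, and otherwise take $\kappa_0\in(\gamma,3)$ close to $\gamma$. With $k_0=\kappa_0(k+\kappa)/(\kappa_0-\kappa)$, we may assume that $\theta'>2\beta/(2\beta+k_0)$. Let $f,g\in H^\beta$ be the densities (10) with $2p+1=\kappa_0$. Let $h_0=\min(d,H,t_0)$ be the reflection-invariant metric of Lemma 2 that confuses them.

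For $a=k/(k+\kappa)$ and $0<\lambda\le1$, put
$$\tilde h_\lambda(x,y)=\min\big(h_0(x,y),\ 2\lambda^{a-1}|x-y|^a\big).$$
The minimum of $d$ and $2\lambda^{a-1}|x-y|^a$ is a concave increasing function of $|x-y|$. It is therefore a metric, and it satisfies the hypothesis of (8). So $\tilde h_\lambda$ is a metric, and $\tilde h_\lambda\ge\min(|x-y|/2,t_0)$. Its sublevel sets are
$$\{\tilde h_\lambda<t\}=\{h_0<t\}\cup\{|x-y|<\rho\},\qquad\rho^k=(t/2)^{k+\kappa}\lambda^\kappa.$$

The second set adds nothing unless $\rho^k>\epsilon^kt^{k+\kappa_0}$, which forces $t^{\kappa_0-\kappa}\le C\lambda^\kappa$. Since $W_1\{h_0<t\}=0$ and $|W_1|\{|x-y|<\rho\}\le(2\rho)^k\|f-g\|_2^2$, we get
$$\sup_t\big|W_1\{\tilde h_\lambda<t\}\big|\le C\lambda^{\kappa+\kappa(k+\kappa)/(\kappa_0-\kappa)}=C\lambda^{k_0-k}.\tag{12}$$

We now rescale. Let $d_0(x,y)=\frac{t_0}{2}\min(|x-y|,1)$ and
$$h_\lambda(x,y)=\max\big(\lambda\tilde h_\lambda(x/\lambda,y/\lambda),\ d_0(x,y)\big).$$
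Then $d_0\le h_\lambda\le2|x-y|^a$, and for $x,y\in\lambda I$ the first entry attains the maximum. Let $m=\lambda^{\beta+k/2}$, let $\varphi$ be a smooth density supported in $I$ and even in $x_1$, and put
$$f_\lambda=(1-m)\varphi+m\lambda^{-k}f(\cdot/\lambda),\qquad g_\lambda=(1-m)\varphi+m\lambda^{-k}g(\cdot/\lambda).$$
These densities are bounded in $H^\beta$, and $\|f_\lambda-g_\lambda\|_2^2=\lambda^{2\beta}\|f-g\|_2^2$. Under $h_\lambda$, reflection invariance gives $F_{XX}=F_{YY}$. Hence (2) and (12) give
$$\Delta_K\le Cm^2\lambda^{k_0-k}=C\lambda^{2\beta+k_0},$$
and the ratio in the statement tends to zero with $\lambda$.

It remains to combine the $h_\lambda$ into one metric. Let $\lambda_n=2^{-n}$ and $z_n=5ne_1$. Let $\pi:\mathbb R^k\to\mathbb R^k$ be Lipschitz, equal to the identity on $I$, and zero outside $2I$. Then
$$h(x,y)=\max\Big(d_0(x,y),\ \sup_nh_{\lambda_n}\big(\pi(x-z_n),\pi(y-z_n)\big)\Big)$$
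belongs to $\mathcal M_\kappa$. On $z_n+I$ it coincides with the translate of $h_{\lambda_n}$. Take $f_n,g_n$ to be the translates of $f_{\lambda_n},g_{\lambda_n}$ by $z_n$. ∎

**Remark 2.** For $\beta=3/2$, every exponent below $\theta$ is admissible, as one sees by applying (11) with slightly smaller $\beta$. The proof above excludes every exponent above $\theta$.

**Remark 3.** For $\kappa=0$ we obtain $\theta=2\beta/(2\beta+k)$, which corresponds to the bias calculation familiar from translation-invariant kernel tests [LY19]. For uniformly Lipschitz densities supported in a fixed cube, the exponent is $2/(k+2)$. Remark 4 of [BMP25] gives $1/(k+1)$, without a condition on the support.

## 3 Examples

We first complete the computation from the introduction.

**Example 1** (An explicit metric on the line). Let $f,g=(1\pm x)/2$ on $[-1,1]$, and let $H(x,y)=\max(|x|,|y|,|x+y|)$. For $0<r\le t\le1$, integration in the coordinates $x\pm y$ gives
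$$12\,W_1\big(\{H<t\}\cup\{|x-y|<r\}\big)=16r-12r^2+r^4+2tr^3-2t^3r-5t^4.$$
Near the origin, the right side vanishes on an analytic curve $r(t)=\frac5{16}t^4+O(t^7)$. On a small interval $[0,t_0]$, this function is increasing, convex and at most $t/2$. Let $\psi$ be its inverse, continued by the constant $t_0$. The proof of (8) shows that
$$h(x,y)=\min\big(\psi(|x-y|),\ \max(|x|,|y|,|x+y|)\big)$$
is a metric. It lies in $\mathcal M_3$. We have $W_1\{h<t\}=0$ by construction and $W_2\{h<t\}=0$ by symmetry. So $h$ confuses $f$ and $g$, although their means are $\pm1/3$.

For normal laws, the threshold does not depend on the parameters.

**Example 2** (Normal distributions). Let $f\ne g$ be nondegenerate normal densities on $\mathbb R^k$, and let $0<a\le1$. *Some metric satisfying (3) confuses $f$ and $g$ if and only if $a\le k/(k+3)$.*

Necessity is Theorem 3(a). For sufficiency, note that $\log(f/g)$ is a polynomial of degree at most two that takes both signs. On a line joining a positive value to a negative value, it must have a simple zero. Theorem 3(c) applies at that point.

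The positive result covers distances that are far from volume-regular.

**Example 3** (Variable exponents). Let $\alpha:\mathbb R^k\to[a,1]$ be continuous and nonconstant, with $a>0$, and put
$$h(x,y)=|x-y|^{(\alpha(x)+\alpha(y))/2}.$$
Then $\Phi(x,t)=t^{k/\alpha(x)+o(1)}$, so (A1) fails. However, $h\in\mathcal D_\kappa$ with $\kappa=k(1/a-1)$. If $a>k/(k+3)$, then (1) implies $f=g$ for all densities in $H^{\kappa/2}$.

Finally, Theorem 4 gives a global bound for the Canberra distance, a case left open in [BMP25].

**Example 4** (Canberra distance). On $(0,\infty)^k$,
$$h(x,y)=\sum_{i=1}^k\frac{|x_i-y_i|}{x_i+y_i}=\sum_{i=1}^k\tanh\frac{|\log x_i-\log y_i|}{2}.$$
In logarithmic coordinates this distance belongs to $\mathcal D_0$. Suppose that the densities of the log-transformed observations have $H^\beta$-norm at most $M$, where $\beta>0$ and $\beta\neq3/2$. Applying (11) and changing variables back gives
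$$\int(f-g)^2\,x_1\cdots x_k\,dx\le C(k,\beta,M)\,\Delta_K^{2\beta/(2\beta+k)}.$$

## 4 Conclusion

Volume-regularity cannot be dropped from the characterization of laws by distance distributions, even for Hölder continuous metrics and normal data. It can be relaxed by a polynomial factor, and Theorem 3 determines the admissible power exactly. Smoothness compensates for irregular volumes only up to the Sobolev order $3/2$. Beyond that order the obstruction is a transversal crossing of the densities, which further smoothness does not remove. As the volume defect approaches its critical value, the effective dimension $k_*$ in the optimal stability exponent diverges.

Our counterexamples are tailored to the pair of laws. Those of Lemma 2 are also truncated at a fixed radius, so their common distance distribution has an atom there. They concern the three distributions in (1), and not procedures that use the joint law of several distances. Theorem 3 complements Theorem 1 but does not contain it, since Theorem 1 allows asymmetric distances and unbounded weights. The threshold for asymmetric distances remains open, as does the attainment of the exponent $\theta$ at $\beta=3/2$.
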